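# Weight-Oblivious Approximation Schemes for 0-1 Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic program for 0-1 knapsack is *weight-oblivious* if its states and transitions are chosen from the profits alone. We ask how large such a program must be in order to approximate the optimal profit at every capacity with relative error $\varepsilon$, for $n$ items with $\mathrm{polylog}(1/\varepsilon)\le n<1/(2\varepsilon)$.

For programs that follow polylogarithmically many fixed merge trees, the worst-case size is $\tilde\Theta(\min\{n^{3/2}/\varepsilon,\ n^{3/4}/\varepsilon^{3/2}\})$. The exponents of Chan (2018) and Jin (2019) are therefore optimal for such programs. For programs that follow polylogarithmically many fixed item orders, with any constant number $d$ of objectives, the answer is $\tilde\Theta(n^{d+2^{-d}}/\varepsilon^d)$. Programs of arbitrary shape, even randomized ones, need size $\tilde\Omega(n^{4/3}/\varepsilon)$ when $n\le\varepsilon^{-1/2}$. All the lower bounds are unconditional.

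## 1 Introduction

An instance $I$ of 0-1 knapsack has $n$ items with weights $w_i$ and profits $p_i$. Its *profit function* is
$$f_I(x)=\max\{p(S):S\subseteq[n],\ w(S)\le x\},$$
where $p(S)$ and $w(S)$ denote sums over $S$. The classical way to approximate $f_I$ is to keep a table indexed by rounded profits. Coarse rounding keeps the table small, but the errors accumulate.

Chan [4] found that the accumulation can be reduced by choosing the order of the items. His number-theoretic lemma approximates all profits by multiples of a few base numbers. Items with the same base can be added without error, so rounding is needed only when the base changes. This lowers the cost of the incremental method from $\tilde O(n^2/\varepsilon)$ to $\tilde O(n^{3/2}/\varepsilon)$, where $\tilde O$ hides polylogarithmic factors. Chan also combined it with divide-and-conquer. Jin [11] improved the combination to $\tilde O(n^{3/4}/\varepsilon^{3/2})$ for $\varepsilon^{-2/3}\le n\le1/\varepsilon$.

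Later schemes have running time $\tilde O(n+\varepsilon^{-11/5})$ [8] and $\tilde O(n+\varepsilon^{-2})$ [5, 14], and subquadratic time follows from [3, 6]. These schemes rely on exchange arguments for items sorted by profit per unit weight. Chan's order and grids, in contrast, depend only on the profits, so one recurrence works for all weights.

In this paper we ask how far that idea can go. Is there a better order, a better merge tree, or a better set of states than an arithmetic progression? Table 1 gives the answers.

| programs | upper bound | lower bound |
|---|---|---|
| polylog many merge trees | $\min\{n^{3/2}/\varepsilon,\ n^{3/4}/\varepsilon^{3/2}\}$ ([4, 11]; Section 3) | matching (Section 5) |
| polylog many item orders, $d$ objectives | $n^{d+2^{-d}}/\varepsilon^d$ ([4] for $d=1$; Section 3) | matching (Section 6) |
| arbitrary shape, randomized, $n\le\varepsilon^{-1/2}$ | $n^{3/2}/\varepsilon$ [4] | $n^{4/3}/\varepsilon$ (Appendix A) |

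**Table 1.** Worst-case size of weight-oblivious programs for all capacities, up to polylogarithmic factors, for constant $d$ and $\mathrm{polylog}(1/\varepsilon)\le n<1/(2\varepsilon)$.

For $n=\Theta(1/\varepsilon)$, the first row shows that $9/4$ is the exact exponent for fixed merge trees. The second row shows that Chan's $3/2$ is the first term of the sequence $3/2,\ 9/4,\ 25/8,\ldots$. Its upper bound also improves, for $n\le\varepsilon^{-2}$, the $\tilde O(n^{d+1}/\varepsilon^d)$ scheme of Erlebach, Kellerer and Pferschy [9] for multiobjective knapsack. The third row rules out size $\tilde O(n/\varepsilon)$ for weight-oblivious programs in general.

The tight lower bounds rest on a converse to Chan's lemma: either the subset sums of a group of items contain a fine grid, or many of its profits are close to multiples of one base. For random profits the second alternative fails for every group of noticeably more than $\sqrt n$ items. A one-dimensional inverse theorem of this type was proved by Chen, Lian, Mao and Zhang [6, Lemma 3.2] for algorithmic purposes. We need a version with prescribed directions in $\mathbb R^d$. We derive it from dissociated sets, a standard tool [15], and a theorem of Håstad [10].

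Earlier lower bounds for approximate knapsack, by Alekhnovich et al. [2] and Jukna [12], concern models in which the program is not laid out with knowledge of all the profits. Jukna and Seiwert [13] study approximation by tropical circuits in general. De Colnet and Mengel [7] study similar circuits that may err on a fraction of the inputs. Closest in spirit are the bounds of Ajtai et al. [1] and Wang [16] for deterministic approximate counting, which is the case of equal profits. Wang shows that error accumulation forces width $\Omega(n)$ there. In that case the order of the items is irrelevant, and width $n+1$ suffices for every $\varepsilon$.

## 2 Preliminaries

Profits are vectors in $\mathbb R_{\ge0}^d$ for a constant $d$. Ordinary knapsack is the case $d=1$. Inequalities and minima of vectors are coordinatewise. We write $|x|$ for Euclidean length and $\|t\|$ for the distance from a real number $t$ to the nearest integer. Logarithms are binary.

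A *program* consists of states and transitions. Each state $q$ has a nonempty *scope* $X_q\subseteq[n]$. The states with scope $\{i\}$ are "skip $i$" and "take $i$", and the states with scope $[n]$ are *final*. A *transition* is a triple $(q',q'',q)$ such that $X_q$ is the disjoint union of $X_{q'}$ and $X_{q''}$. The *size* of the program is its number of transitions.

The empty set *reaches* "skip $i$", and $\{i\}$ reaches "take $i$". For each transition $(q',q'',q)$, if $S'$ reaches $q'$ and $S''$ reaches $q''$, then $S'\cup S''$ reaches $q$. A derivation by these rules is a *run*. A set may have many runs or none. We assume that every state is reached by some set, and we define its guaranteed profit by
$$\lambda(q)=\min\{p(S):S\text{ reaches }q\}.$$
The program *serves* $S$ if $S$ reaches a final state $q$ with $\lambda(q)\ge(1-\varepsilon)p(S)$. It is *accurate* if it serves every set.

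Given weights, we evaluate the program in linear time. The states "skip $i$" and "take $i$" get values $0$ and $w_i$. Every other state gets $w(q)=\min\,(w(q')+w(q''))$, taken over its transitions.

**Fact 1.** *Let $d=1$ and $\tilde f(x)=\max\{\lambda(q):q\text{ final},\ w(q)\le x\}$ for $x\ge0$.*

*(i) If the program is accurate, then $(1-\varepsilon)f_I\le\tilde f\le f_I$ for all nonnegative weights.*

*(ii) Suppose that the profits lie in $[1,2]$ and $n<1/(2\varepsilon)$. If the conclusion of (i) holds with any fixed labels in place of $\lambda$, then the program is accurate.*

**Proof.** Part (i) holds because $w(q)$ is the least weight of a set reaching $q$.

For (ii), use weight $0$ on a set $S$ and weight $1$ elsewhere, so that $f_I(0)=p(S)$. The upper inequality, applied for all $S$, shows that the labels are at most $\lambda$. The lower inequality then gives a set $S'\subseteq S$ reaching a final state $q$ with $p(S')\ge\lambda(q)\ge(1-\varepsilon)p(S)>p(S)-1$. Hence $S'=S$. ∎

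Every transition satisfies
$$\lambda(q)\le\lambda(q')+\lambda(q'').\tag{1}$$
Define the *loss* of a run for $S$ at a state $q$ to be $p(S\cap X_q)-\lambda(q)\ge0$. By (1), the loss at $q$ is at least the sum of the losses at $q'$ and $q''$.

Consider a binary tree whose leaves are the items, and identify each node with its set of leaves. A program *follows* the tree if all its scopes are nodes. A *chain* is a tree in which every internal node has a leaf child, so it corresponds to an order of the items. A *$T$-tree program* is a union of at most $T$ programs that share only initial states, each following its own tree. We define *$T$-chain programs* likewise. Taking such a union corresponds to taking an upper envelope.

**Fact 2.** *Assign to the $T$ parts of an accurate program disjoint sets of $n'=\lfloor n/T\rfloor$ "active" items. For each part, choose a distribution on the subsets of its active items. Then some part serves $S$ with probability at least $1/T$, where $S$ is the union of a sample from that part's distribution and a suitable fixed set of its inactive items.*

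**Proof.** Take independent samples from all the distributions. Some part serves their union with probability at least $1/T$. Fix the other samples by averaging. ∎

## 3 Upper Bounds by Rounding Rarely

In this section, profits are nonzero vectors with entries in $\{0\}\cup[1,U]$, and $\tilde O$ also hides powers of $\log U$. We begin with versions of Chan's Lemmas 6 and 5. An explicit set of bases similar to the following one appears in [8].

**Lemma 3.** *Let $s>0$ and $1\le K\le1/\varepsilon$. Every $x\ge s$ can be rounded down, by a factor of at most $1+\varepsilon$, to a multiple of one of the bases $\varepsilon Ks(1+j\varepsilon)$, where $j$ is an integer in $[0,2K]$.*

**Proof.** Let $i=\lfloor x/(\varepsilon Ks)\rfloor\ge1/(2\varepsilon K)$. Then $x/(i\varepsilon Ks)\in[1,1+2\varepsilon K]$. Round this ratio down to a number of the form $1+j\varepsilon$. ∎

**Lemma 4.** *Let $M>0$, $k\ge2$, and $\hat p_1,\ldots,\hat p_k\in\mathbb R_{\ge0}^d$. Suppose that for each coordinate $a$ the sequence can be cut into at most $g_a$ blocks, each having a number $\delta>0$ such that*

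- *the $a$-th coordinates in the block are multiples of $\delta$, and*
- *the sum of all $a$-th coordinates up to the end of the block is $O(g_a\delta/\varepsilon)$.*

*Then there is a program of size $O(k\prod_a(g_a/\varepsilon))$ following this order, whose final states carry values $z\le M\mathbf 1$, with two properties. Every set with $\hat p(S)\le M\mathbf 1$ reaches a final state. Every set reaching a final state of value $z$ satisfies $z\le\hat p(S)\le z+\varepsilon M\mathbf 1$.*

**Proof.** The state is a running sum, and transitions that would exceed $M$ in some coordinate are omitted. At the start of a block for coordinate $a$, round that coordinate down to a multiple of $\delta'=\delta/\lceil g_a\delta/(\varepsilon M)\rceil$. Additions inside the block are then exact. We have
$$\min\{\delta,\ \varepsilon M/(2g_a)\}\le\delta'\le\varepsilon M/g_a.$$
So coordinate $a$ takes $O(g_a/\varepsilon)$ values at each step and loses at most $\varepsilon M$ in total. ∎

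With several objectives, the blocks for one coordinate will be cut further by the next coordinate. The best choice is to treat the coordinates unequally.

**Theorem 5.** *For $n\le\varepsilon^{-2}$ there is an accurate $O(\log^d(nU))$-chain program of size $\tilde O(n^{d+2^{-d}}/\varepsilon^d)$.*

**Proof.** We build one chain for each $b\in\{1,2,4,\ldots,2^{\lceil\log(nU)\rceil}\}^d$. Divide coordinate $a$ of every profit by $b_a$, obtaining vectors $p_i'$. Let $s_i$ be the sum of the coordinates of $p'_i$, and put $\bar p_i=p_i'+s_i\mathbf 1$. The map $p'\mapsto\bar p$ is linear, and its inverse has norm $O(1)$.

Group the items into $O(\log(nU))$ classes according to the power of two $s$ with $s\le s_i<2s$. In class $s$, all coordinates of $\bar p_i$ lie in $[s,4s]$. Round coordinate $a$ by Lemma 3 with
$$K_a=n^{2^{-a}}.$$
Sort the items by increasing $s$, then by the base of coordinate 1, then by the base of coordinate 2, and so on.

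Coordinate $a$ now has at most $g_a$ blocks, where
$$g_a=\Theta(K_1\cdots K_a\log(nU))=\Theta((n/K_a)\log(nU)).$$
In class $s$, its bases are at least $\varepsilon K_as$ and its prefix sums are at most $4ns$. Thus Lemma 4 applies. With $M=d+1$ it gives size
$$\tilde O\Big(n\prod_{a=1}^d\frac{n}{\varepsilon K_a}\Big)=\tilde O(n^{d+2^{-d}}/\varepsilon^d).$$

Every set with $p(S)\le b$ reaches a final state $q$. Sets reaching the same final state differ by $O(\varepsilon)$ in $\bar p$, and hence in $p'$. Therefore $\lambda(q)\ge p(S)-O(\varepsilon)b$. Choosing the least $b\ge p(S)$ gives relative error $O(\varepsilon)$ in every nonzero coordinate. Finally, rescale $\varepsilon$ by a constant. ∎

**Corollary 6.** *For $n\le\varepsilon^{-2}$, a $(1-\varepsilon)$-approximate Pareto set for $d$-objective knapsack, represented by back pointers, can be computed deterministically with $\tilde O(n^{d+2^{-d}}/\varepsilon^d)$ arithmetic operations.*

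**Proof.** Construct and evaluate the program, and keep the final states whose value is at most the capacity. ∎

Next we check that Jin's bound is attained along a single tree. Subdividing the bases, as in Lemma 4, takes the place of his multi-level construction.

**Theorem 7.** *For $d=1$ and $\varepsilon^{-2/3}\le n\le1/\varepsilon$, there is an accurate 1-tree program of size $\tilde O(n^{3/4}/\varepsilon^{3/2})$.*

**Proof.** Divide the profits into classes $[s,2s)$, apply Lemma 3 with $K=\sqrt n$, and sort by class and base. This produces $\tilde O(\sqrt n)$ blocks. Put $k=n^{1/4}/\varepsilon^{1/2}\in[\sqrt n,n]$ and $g=\lceil k/\sqrt n\rceil$. Cut the sequence greedily into $\tilde O(n/k)$ groups, each lying in one class, containing at most $k$ items, and meeting at most $g$ blocks.

For each group with more than one item, apply Lemma 4 with $M=s,2s,4s,\ldots$, up to $4ks$. These programs follow the same chain, and their union serves every subset of the group with relative error $O(\varepsilon)$. Their total size over all groups is $\tilde O(ng/\varepsilon)$.

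Round the final values in each group down to powers of $1+\varepsilon$, replace values below $1/2$ by zero, and identify states with equal values. This leaves $\tilde O(1/\varepsilon)$ states per group. Merge the groups along a balanced tree, with one transition for every pair of states and the same rounding after each merge. The merges have total size $\tilde O(n/(k\varepsilon^2))$.

Both size bounds are $\tilde O(n^{3/4}/\varepsilon^{3/2})$. The relative error is $O(\varepsilon\log n)$, so it suffices to rescale $\varepsilon$ by a logarithmic factor, keeping $k$ fixed. ∎

## 4 A Converse to the Number-Theoretic Lemma

For the rest of the paper, profits lie in $[1,2]^d$. Let $R$ be the least power of two that is at least $CT\log(1/\varepsilon)$, and assume
$$R^c\le n<1/(2\varepsilon).$$
Here $C$ and $c$ are sufficiently large constants depending only on $d$. Put $E=2\varepsilon n<1$. In a run that serves its set, every loss is at most $E$ in each coordinate.

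A set $B$ of items *realizes* a finite set $Y\subset\mathbb R^d$ if there are a vector $z$ and subsets $S_y\subseteq B$ with $|p(S_y)-z-y|\le\varepsilon$ for all $y\in Y$.

**Fact 8** (Håstad [10]). *For every full-rank lattice $\mathcal L\subset\mathbb R^N$ and every point $z$, there is a nonzero vector $y$ in the dual lattice with*
$$\|y\cdot z\|\ge\frac{|y|\,\mathrm{dist}(z,\mathcal L)}{6N^2+1}.$$

**Lemma 9.** *Let $B$ be a set of $m\ge R^2$ items, and let $x_1,\ldots,x_u\in\mathbb R^d$ with $u\le R/8$. At least one of the following holds.*

*(i) $B$ realizes $\{0,x_1\}+\cdots+\{0,x_u\}$.*

*(ii) There is a "frequency" $\omega\in\mathbb R^d$ with $|\omega|\le\varepsilon^{-3}$ such that $|\omega\cdot x_a|\ge1/4$ for some $a$, and $\|\omega\cdot p_i\|\le R^6/m$ for at least $m/R$ items of $B$.*

**Proof.** A *signed sum* of a set of items is a combination of their profits with coefficients in $\{-1,0,1\}$. Choose disjoint sets $B_1,\ldots,B_u\subseteq B$, each of size $m'=\lceil2m/R\rceil$.

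Suppose that each $x_a$ is within $2\varepsilon^2$ of a signed sum $p(S_a^+)-p(S_a^-)$ of $B_a$. Choosing $S_a^-$ or $S_a^+$ for each $a$ then proves (i), since $2u\varepsilon^2\le\varepsilon$. So assume that this fails for some $x=x_a$.

Call a set of items *dissociated* if all its nontrivial signed sums have length more than $\varepsilon^3$. Its subset sums are then $\varepsilon^3$-separated points of $[0,2n]^d$. It therefore has $O(\log(1/\varepsilon))\le R/8-d$ items.

Remove from $B_a$, one after another, $h=\lceil m'/R\rceil$ maximal dissociated sets $D_1,\ldots,D_h$. The remainder $B'$ has at least $3m'/4\ge m/R$ items. By maximality, each profit in $B'$ is within $\varepsilon^3$ of a signed sum of each $D_l$. Using a different $D_l$ for each term, we obtain:

(∗) Every sum of at most $h$ terms $\pm p_i$ with $i\in B'$, repetitions allowed, is within $h\varepsilon^3\le\varepsilon^2$ of a signed sum of $B_a$.

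Let $v_1,\ldots,v_J$ be the profits of a maximal dissociated subset of $B'$. Put $M=m'/R^2$. Consider the lattice in $\mathbb R^J\times\mathbb R^d$ generated by
$$(\mathbf e_j/M,\ v_j/\varepsilon^2)\quad(j\le J)\qquad\text{and}\qquad(0,\ P\mathbf e_l)\quad(l\le d),$$
where $P$ is sufficiently large.

Suppose that a lattice point were within distance 1 of $z=(0,x/\varepsilon^2)$. Its first $J$ coefficients $k_j$ would satisfy $|k_j|\le M$, and its other coefficients would vanish because $P$ is large. Then $|\sum k_jv_j-x|\le\varepsilon^2$ and $\sum|k_j|\le JM\le h$. By (∗), this contradicts the choice of $x$.

Fact 8 now gives a nonzero dual vector $y$ with $\|y\cdot z\|\ge|y|/R^2$. After multiplying $y$ by $\lfloor1/(2\|y\cdot z\|)\rfloor$, we have $\|y\cdot z\|\ge1/4$ and $|y|\le R^2$. Write $y=(\alpha,\varepsilon^2\omega)$. Then $|\omega\cdot x|\ge1/4$ and $|\omega|\le R^2/\varepsilon^2\le\varepsilon^{-3}$.

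Since $\alpha_j/M+\omega\cdot v_j$ is an integer, we have $\|\omega\cdot v_j\|\le R^4/m'$. Every profit in $B'$ is within $\varepsilon^3$ of a signed sum of the $v_j$. Hence, for $i\in B'$,
$$\|\omega\cdot p_i\|\le JR^4/m'+R^2\varepsilon\le R^6/m.\qquad∎$$

The hard instance is one in which no frequency fits many more items than it would by chance.

**Lemma 10.** *There are profits $p_1,\ldots,p_n\in[1,2]^d$ with the following property. Let $1\le j\le d$, $s\ge1$, and $\rho_1,\ldots,\rho_j\ge\varepsilon$. Let $\omega_1,\ldots,\omega_j$ have length at most $\varepsilon^{-3}$, each at distance at least $1/(4s)$ from the span of its predecessors. Then at most*
$$R(1+ns^j\rho_1\cdots\rho_j)$$
*items satisfy $\|\omega_a\cdot p_i\|\le\rho_a$ for all $a$.*

**Proof.** Choose the profits independently and uniformly. We may assume that all $\rho_a\le1$. Let $Z(\omega,\rho)$ be the part of the cube that satisfies the conditions.

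Use orthonormal coordinates obtained from $\omega_1,\ldots,\omega_j$ by Gram–Schmidt. Once the first $a-1$ coordinates are fixed, condition $a$ has the form $\|\gamma t+\beta\|\le\rho_a$ with $\gamma\ge1/(4s)$. It holds on a subset of measure $O(s\rho_a)$ of any interval of length $\sqrt d$. Thus $Z(\omega,\rho)$ has volume $O(s^j\prod\rho_a)$.

Round each $\omega_a$ to the grid $(\varepsilon/2d)\mathbb Z^d$, and round $\rho_a+\varepsilon$ up to a multiple of $\varepsilon$. The resulting region lies between $Z(\omega,\rho)$ and $Z(\omega,4\rho)$, and there are only $\varepsilon^{-O(1)}$ such regions. By Chernoff's bound and a union bound, with positive probability each of them contains at most $6n\cdot\mathrm{vol}+O(\log(1/\varepsilon))$ profits. ∎

From now on the profits are those of Lemma 10.

## 5 A Lower Bound for Trees with Exponent 9/4

**Theorem 11.** *Let $d=1$ and $R^c\le n<1/(2\varepsilon)$. For the profits of Lemma 10, every accurate $T$-tree program has size at least*
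$$\min\{n^{3/2}/\varepsilon,\ n^{3/4}/\varepsilon^{3/2}\}\big/R^{O(1)}.$$

**Proof.** We use Fact 2. Fix a tree and $n'$ active items, and let $|v|$ denote the number of active items under a node $v$. We will choose a random set for which the two arguments of many merges are spread widely and finely. A merge with small loss then needs many transitions. Put
$$m=\lceil R^5\sqrt n\rceil,\qquad k=\big\lfloor\min\{n'/16,\ \sqrt{m/\varepsilon}\}\big\rfloor.$$
Then $m\le k$ and $\varepsilon k^2\le m$.

*Step 1: two gadgets.* A *coarse gadget* on $b$ items selects a prefix of a fixed ordering of them, with length uniform in $\{0,\ldots,b\}$. Its profit falls in an interval $J$ with probability at most $(|J|+1)/(b+1)$.

Any $m$ items realize $2^{-u}\mathbb Z\cap[0,1)$, where $u=\lceil\log(1/\varepsilon)\rceil$. Otherwise Lemma 9 with $x_a=2^{-a}$, followed by Lemma 10 with $s=1$, would give $m/R\le R(1+nR^6/m)$, which is false. A *fine gadget* on $m$ items selects $S_y$ for a uniformly random point $y$ of this grid. Its profit $F$ lies in a fixed interval of length 2, and $\Pr[F\in J]=O(|J|)$ whenever $|J|\ge\varepsilon$.

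Suppose that $Z$ is independent of $F$ and satisfies $\Pr[Z\in J]=O((|J|+1)/b)$ for all $J$. Then
$$\Pr[Z+F\in J]=O(|J|/b)\qquad\text{for }|J|\ge\varepsilon.\tag{2}$$
Indeed, $Z$ must fall in a fixed interval of length $|J|+2$, after which $F$ must fall in a translate of $J$.

*Step 2: decomposing the tree.* Call a node *large* if $|v|\ge16k$. From each minimal large node, walk down, always to a child with the most active items, until reaching a node with $|v|<2k$. Call this node an *anchor*. It has at least $k$ active items. Let $N\ge1$ be the number of anchors.

The *skeleton* consists of the anchors and their ancestors, so it contains all large nodes. It has $N-1$ nodes with two skeleton children. Call a skeleton node with exactly one skeleton child a *link*, and call its other child its *twig*. A twig has fewer than $16k$ active items. The links form at most $2N$ maximal vertical paths.

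The *mass* of a set $\sigma$ of links, written $|\sigma|$, is the number of active items in their twigs. Scan each path from the bottom, closing a *segment* as soon as its mass reaches $2m$. Ignore the leftover at the top, whose mass is less than $2m$. Every segment has mass less than $16k+2m$. A segment is *useful* if it is not the first on its path.

We claim that the useful segments have total mass at least $n'/8$. Subtracting the anchors, first segments and leftovers shows that this mass is at least
$$n'-2kN-2N(16k+4m)\ge n'-42kN.$$

For a second bound, consider the path just above an anchor. It contains the corresponding minimal large node, so its mass exceeds $14k$. At the link that closes its first segment, the skeleton child has fewer than $2k+2m$ active items and is therefore not large. This link is thus on our downward walk, and its twig also has fewer than $2k+2m$ active items. Hence the path has useful mass at least $14k-(2k+4m)-2m\ge6k$. The claim follows, because $\max\{n'-42kN,\ 6kN\}\ge n'/8$.

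*Step 3: the distribution.* Call a twig *thick* if it has at least $2m$ active items. Only the top twig of a segment can be thick. Place independent gadgets as follows.

- Each anchor has a coarse gadget on all its active items.
- Each twig with $b$ active items has a coarse gadget on $\lfloor b/2\rfloor$ of them.
- Each segment has a fine gadget on $m$ of the remaining active items in its twigs. If it has a thick twig, these items are taken from that twig.

Other active items are not selected. By Fact 2, we may assume that the program follows this tree and serves the resulting set $S$, with the inactive items fixed, with probability at least $1/T$.

*Step 4: local losses.* Let $z_v$ be the largest $\lambda(q)$ over the states $q$ with scope $v$ that $S\cap v$ reaches. If there is none, or if this value is below $p(S\cap v)-1$, put $z_v=p(S\cap v)-1$. Thus $z_v$ depends only on $S\cap v$ and is within 1 of $p(S\cap v)$.

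Suppose that $S$ is served. Since $E<1$, every $z_v$ is attained by a state. For a node $v$ with children $v',v''$, put $\ell_v=z_{v'}+z_{v''}-z_v$. By (1), the last transition $(q',q'',q)$ of a run attaining $z_v$ satisfies
$$0\le z_{v'}-\lambda(q')\le\ell_v,\qquad0\le z_{v''}-\lambda(q'')\le\ell_v.\tag{3}$$
The sum of all the $\ell_v$ telescopes to $p(S)-z_{\rm root}\le E$.

For a useful segment $\sigma$, let $\sigma^-$ be the segment just below it. Let $\Lambda_\sigma$ be the sum of $\ell_v$ over the links of these two segments and all internal nodes of their twigs. Then $\sum_\sigma\Lambda_\sigma\le2E$. Call $\sigma$ *good* if $\Lambda_\sigma\le\varepsilon R|\sigma|$. The useful segments that are not good have total mass at most $4n/R\le n'/16$. Writing $\pi_\sigma$ for the probability that $S$ is served and $\sigma$ is good, we get
$$\sum_\sigma\pi_\sigma|\sigma|\ge n'/(16T).\tag{4}$$

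*Step 5: counting transitions.* Let $v$ be a link of a useful segment $\sigma$, with skeleton child $v'$ and twig $v''$, where $b=|v''|\ge1$. Let $v_0$ be the skeleton child of the lowest link of $\sigma^-$. Put
$$Z'=z_{v_0}+p(S\cap(v'\setminus v_0)),\qquad Z''=p(S\cap v''),\qquad\Lambda=\varepsilon R|\sigma|.$$
If $S$ is served and $\sigma$ is good, then (3) and telescoping show that some transition at $v$ satisfies
$$(Z',Z'')\in(\lambda(q'),\lambda(q''))+[0,\Lambda]^2.\tag{5}$$

Condition on all gadgets except the following: the gadget of one anchor at or below $v_0$, the fine gadget of $\sigma^-$, the coarse gadget of $v''$, and, if $v''$ is thick, the fine gadget of $\sigma$. Now $Z'$ and $Z''$ are independent, and (2) applies to $Z'$ with parameter $k$. For a fixed transition, (5) therefore has probability
$$O\Big(\frac\Lambda k\cdot\frac{\Lambda+1}b\Big)\ \text{ in general},\qquad O\Big(\frac\Lambda k\cdot\frac\Lambda b\Big)\ \text{ if $v''$ is thick}.$$

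CASE 1: $\sigma$ has no thick twig. Then $|\sigma|<4m$ and $\Lambda\le4\varepsilon Rm\le1$. So $v$ has $\Omega(\pi_\sigma bk/(\varepsilon Rm))$ transitions. We sum this over the links of $\sigma$.

CASE 2: $\sigma$ has a thick twig. For its link we have $b\ge|\sigma|/2$ and $\Lambda^2=O(\varepsilon^2R^2k^2)=O(\varepsilon R^2m)$.

In either case, the links of $\sigma$ have $\Omega(\pi_\sigma|\sigma|k/(\varepsilon R^2m))$ transitions in total. By (4), the program has size $\Omega(n'k/(T\varepsilon R^2m))$. Substituting $k$ and $m$ proves the theorem. ∎

## 6 A Lower Bound for Chains with Exponent $d+2^{-d}$

The construction in Theorem 5 changes its first base about every $n^{1/2}$ items, its second about every $n^{1/4}$ items, and so on. We now show that no order of the items has a better hierarchy of this kind.

**Theorem 12.** *Let $d\ge1$ be constant and $R^c\le n<1/(2\varepsilon)$. For the profits of Lemma 10, every accurate $T$-chain program has size at least $n^{d+2^{-d}}/(\varepsilon^dR^{O(1)})$.*

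**Proof.** Again we use Fact 2. Number the items in the order of the chain, and let $Q_t$ be the set of states with scope $[t]$. Let $h$ be the integer with $n/R^2<R^h\le n/R$, and put $x_i=\varepsilon R^{i+2d+7}$.

In this proof a *gadget* $G$ is a set of active items that realizes a set $Y_G$. It selects the subset $S_y$ for a uniformly random *digit* $y=y_G\in Y_G$. Gadgets are disjoint and independent, and active items outside them are not selected.

*Step 1: the gadgets.* The first $R^h$ active items form the *top gadget*, which has level $h+1$. Its digit set is $x_{h+1}\{0,\ldots,2^r-1\}^d$, where $r$ is the largest integer with $2^rx_{h+1}\le n/R^{13}$. This set has $\varepsilon^{-d}/R^{O(1)}$ elements, and $dr\le R/8$. It is realized, since otherwise Lemmas 9 and 10, with $s=n/R^{13}$, would give $n/R^3\le R+n/R^4$.

The remaining gadgets come from a tree of *cells*. A cell of level $i$ is a set of $R^i$ active items together with a list of frequencies. The root has level $h$, consists of the next $R^h$ active items, and has an empty list. Cells of level at most 3 are leaves.

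Consider a cell of level $i\ge4$ with list $\omega_1,\ldots,\omega_j$. Let $v_1,\ldots,v_{d-j}$ be an orthonormal basis of the orthogonal complement of the list. We choose it to depend only on the list, and to be the standard basis when $j=0$. Cut the cell into $R$ equal consecutive parts. Apply Lemma 9 to the first part and the vectors $2^bx_iv_l$, for $0\le b<\log R$ and $1\le l\le d-j$.

- If (i) holds, the first part becomes a gadget of level $i$ with
$$Y_G=\Big\{x_i\sum_lk_lv_l\ :\ k_l\in\{0,\ldots,R-2\}\Big\}.$$
The other $R-1$ parts become the children of the cell, with the same list.
- Otherwise the cell *fails*. We obtain a frequency $\omega_{j+1}$ and $R^{i-2}$ items with $\|\omega_{j+1}\cdot p\|\le R^{7-i}$. These items form the only child, and $\omega_{j+1}$ is appended to its list.

The vectors tested have length at most $s=R^{2d+7}$ and are orthogonal to the list. So a new frequency has distance at least $1/(4s)$ from the span of its predecessors. In particular, a root-to-leaf path has at most $d$ failures.

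*Step 2: every path has many digit combinations.* Suppose that a path has failures at levels $i_1>\cdots>i_j$. Put $m_a=R^{i_a}$ and $P_a=m_1\cdots m_a$, with $P_0=1$. The child created by the $a$-th failure has $m_a/R^2\ge2R$ items, and they all satisfy the first $a$ frequency conditions. Lemma 10 gives
$$m_a/R^2\le R\big(1+n(sR^7)^a/P_a\big).$$
Thus $m_aP_a\le n^*$, where $n^*=2R^3(sR^7)^dn$. Equivalently, $P_a^2\le n^*P_{a-1}$. By induction, $P_j\le(n^*)^{1-2^{-j}}\le(n^*)^{1-2^{-d}}$.

The path has a gadget at all but at most $2d$ of the levels $4,\ldots,h$. At level $i$, that gadget has $(R-1)^{d-\#\{a\,:\,i_a>i\}}$ digits. We count the top gadget as lying on every path. Since $(1-1/R)^{dh}\ge1/2$,
$$\prod_{G\text{ on the path}}|Y_G|\ \ge\ \frac{(n/\varepsilon)^d}{P_jR^{O(1)}}\ \ge\ N:=\frac{n^{d-1+2^{-d}}}{\varepsilon^dR^{O(1)}}.\tag{6}$$

Choose a random path by moving to a uniformly random child at each step. It meets a given cell or gadget of level $i$ with probability at most
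$$\pi_i=\min\{1,\ 2R^{i-h+2d}\}\le R^{i+2d+3}/n.$$
Note that $\sum_{i\le h+1}\pi_i=O(1)$.

*Step 3: the losses carry little information.* By Fact 2, we may assume that at least a $1/T$ fraction of the digit assignments are served. From now on, choose the assignment uniformly among these, and fix one serving run for each. Let $q_t\in Q_t$ be its states and $e_t$ its losses. Each coordinate of $e_t$ is nondecreasing in $t$ and lies in $[0,E]$.

Let $\mathcal E_i$ be the entire sequence $e_1,\ldots,e_n$, rounded down to multiples of $x_i/R^2$. It is determined by the first time at which each coordinate reaches each positive multiple. Its entropy therefore satisfies
$$H(\mathcal E_i)\le d\,\frac{ER^2}{x_i}\log(n+1)\le\frac n{R^{i+2d+4}},\qquad\text{so}\qquad\pi_iH(\mathcal E_i)\le1/R.$$

For a gadget $G$ of level $i$, define
$$D_G=\log|Y_G|-H\big(y_G\mid\mathcal E_i,\ \text{digits of other levels},\ \text{earlier digits of level }i\big)\ge0.$$
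The joint entropy of all the digits is within $\log T$ of its maximum possible value. By the chain rule, the $D_G$ of level $i$ sum to at most $\log T+H(\mathcal E_i)$. For the random path we obtain
$$\mathbb E\sum_{G\text{ on the path}}D_G\le\sum_i\pi_i\big(\log T+H(\mathcal E_i)\big)=O(1+\log T).\tag{7}$$

*Step 4: decoding.* Fix a path, and let $t$ be the last item of its leaf. Every gadget lies entirely before or entirely after $t$, and the gadgets on the path lie before it. Let $\mathcal F_0$ be the digits of the gadgets that are off the path and before $t$.

We claim that the digit of a level-$i$ gadget on the path is determined by $q_t$, $\mathcal E_i$, $\mathcal F_0$, and the path digits of higher level.

Indeed, $p(S\cap[t])=\lambda(q_t)+e_t$. So these data determine the sum of the path digits of level at most $i$, up to an error of $\sqrt d\,x_i/R^2+(h+1)\varepsilon$. Path digits belonging to a longer frequency list have level at most $i-3$, and their total length is at most $2\sqrt d\,x_i/R^2$. Lower path digits belonging to the same list contribute, along each $v_l$, a total between $0$ and $(R-2)x_i/(R-1)$.

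In units of $x_i$, we therefore know $k_l+\phi_l$ up to error $4\sqrt d/R^2<1/(2R)$, where $0\le\phi_l\le1-1/(R-1)$. This determines each integer $k_l$ and proves the claim.

Let $G_1,G_2,\ldots$ be the path gadgets in order of decreasing levels $i(1),i(2),\ldots$, and put $\mathcal F_a=(\mathcal F_{a-1},\mathcal E_{i(a)},y_{G_a})$. The claim gives
$$H(q_t\mid\mathcal F_{a-1})\ge H(q_t\mid\mathcal F_{a-1},\mathcal E_{i(a)})=H(y_{G_a}\mid\mathcal F_{a-1},\mathcal E_{i(a)})+H(q_t\mid\mathcal F_a).$$
The sequence $\mathcal E_i$ determines all coarser roundings. Also, a gadget of level $i(a)$ that is off the path and before $t$ precedes $G_a$. So the conditioning in the definition of $D_{G_a}$ determines $(\mathcal F_{a-1},\mathcal E_{i(a)})$, and the first term on the right is at least $\log|Y_{G_a}|-D_{G_a}$. Summing over $a$ and using (6), we get
$$\log|Q_t|\ge\log N-\sum_{G\text{ on the path}}D_G.$$

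By (7) and Jensen's inequality, $\mathbb E|Q_t|\ge N/R^{O(1)}$ for the random path. Each value of $t$ has probability at most $\pi_3\le R^{O(1)}/n$. Hence the size is at least $\sum_{t\ge2}|Q_t|\ge nN/R^{O(1)}$. ∎

## 7 Closing Remarks

Our lower bounds concern all capacities at once, and they count transitions. They do not restrict algorithms that use the weights to choose their recurrence, or that evaluate a merge by fast $(\min,+)$-convolution.

The two tight bounds weaken polynomially in $T$. They therefore do not cover programs that choose among several orders independently in many places, since this can create exponentially many trees. Theorem 14 below does cover such programs, but it leaves a gap between $n^{4/3}/\varepsilon$ and $n^{3/2}/\varepsilon$. Closing this gap is the main open problem. We also do not know the optimal size of tree programs for $d\ge2$.

## References

1. M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, S. Zhou. The white-box adversarial data stream model. PODS 2022.
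2. M. Alekhnovich, A. Borodin, J. Buresh-Oppenheim, R. Impagliazzo, A. Magen, T. Pitassi. Toward a model for backtracking and dynamic programming. *Computational Complexity* 20, 2011.
3. J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
4. T. M. Chan. Approximation schemes for 0-1 knapsack. SOSA 2018.
5. L. Chen, J. Lian, Y. Mao, G. Zhang. A nearly quadratic-time FPTAS for knapsack. STOC 2024.
6. L. Chen, J. Lian, Y. Mao, G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026.
7. A. de Colnet, S. Mengel. Lower bounds for approximate knowledge compilation. IJCAI 2020.
8. M. Deng, C. Jin, X. Mao. Approximating knapsack and partition via dense subset sums. SODA 2023.
9. T. Erlebach, H. Kellerer, U. Pferschy. Approximating multiobjective knapsack problems. *Management Science* 48, 2002.
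10. J. Håstad. Dual vectors and lower bounds for the nearest lattice point problem. *Combinatorica* 8, 1988.
11. C. Jin. An improved FPTAS for 0-1 knapsack. ICALP 2019.
12. S. Jukna. Limitations of incremental dynamic programming. *Algorithmica* 69, 2014.
13. S. Jukna, H. Seiwert. Approximation limitations of pure dynamic programming. *SIAM Journal on Computing* 49, 2020.
14. X. Mao. $(1-\epsilon)$-approximation of knapsack in nearly quadratic time. STOC 2024.
15. T. Tao, V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.
16. Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

## A Programs of Arbitrary Shape for Small $n$

Without a fixed tree, we cannot tailor gadgets to the program, so we use one distribution for all programs. Choose $\theta$ uniformly from $[1/4,3/4]$, and then put each item in $S$ independently with probability $\theta$.

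Throughout this appendix, $d=1$, the parameter $R$ is defined with $T=1$, and $R^c\le n\le\varepsilon^{-1/2}$. Thus $E\le2/n$. Put $m=\lceil4Rn^{2/3}\rceil$.

**Lemma 13.** *Let $B$ be a nonempty set of items and $J$ an interval.*

*(i) If $|B|\ge m$ and $|J|\ge\varepsilon$, then $\Pr[p(S\cap B)\in J\mid\theta]=O(|J|/\sqrt{|B|})$.*

*(ii) If $|B|\ge n/4$ and $\varepsilon\le|J|\le R\sqrt n$, then $\Pr[p(S\cap B)\in J]=O(R|J|/n)$.*

*(iii) If $|J|\le E$, then $\Pr[p(S\cap B)\in J\mid\theta]=O(R/|B|)$.*

**Proof.** (i) It suffices to treat $|J|=\varepsilon$. Esseen's concentration inequality (see [15, Chapter 7]) bounds the probability by $O(\varepsilon)\int_{|\omega|\le1/\varepsilon}|\varphi(\omega)|\,d\omega$, where
$$|\varphi(\omega)|=\prod_{i\in B}\big|1-\theta+\theta e^{2\pi\mathrm i\omega p_i}\big|\le\exp\Big(-\sum_{i\in B}\|\omega p_i\|^2\Big).$$
For $|\omega|\le1/4$ this is at most $e^{-|B|\omega^2}$, whose integral is $O(1/\sqrt{|B|})$. For larger $|\omega|$, Lemma 10 allows at most $R(1+n^{2/3})\le m/2$ items with $\|\omega p_i\|\le n^{-1/3}$. There we have $|\varphi(\omega)|\le e^{-2R}\le\varepsilon^2$, and the contribution is negligible.

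(ii) The values of $\theta$ for which $\theta p(B)$ is within $R\sqrt n$ of $J$ have probability $O(R/\sqrt n)$. Apply (i) to them. By Hoeffding's inequality, the other values contribute at most $2e^{-R^2/2}$.

(iii) An interval of length $2/n$ contains at most $3R$ profits. To see this, apply Lemma 10 with $\omega$ the reciprocal of its smallest profit and $\rho=2/n$. Now condition on $a=|S\cap B|\ge1$, and reveal the elements of $S\cap B$ in random order. The last one is uniform among $|B|-a+1$ items, at most $3R$ of which put the sum in $J$. Finally, $\mathbb E[1/(|B|-a+1)]\le4/(|B|+1)$ and $\Pr[a=0]\le(3/4)^{|B|}$. ∎

**Theorem 14.** *Let $d=1$ and $R^c\le n\le\varepsilon^{-1/2}$. For the profits of Lemma 10, every program that serves the random set $S$ with probability at least $1/2$ has size more than $n^{4/3}/(\varepsilon R^5)$. By averaging, the same bound holds for the maximum size of a randomized program that serves each fixed set with probability at least $1/2$.*

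**Proof.** Suppose that the size is $s\le n^{4/3}/(\varepsilon R^5)$. For a transition $\tau$, let $X_\tau$ and $W_\tau$ be the scopes of its arguments, with $|X_\tau|\ge|W_\tau|$. Let $a_\tau$ and $b_\tau$ be their $\lambda$-values. If $\tau$ occurs in a run serving $S$, then
$$p(S\cap X_\tau)\in[a_\tau,a_\tau+E],\qquad p(S\cap W_\tau)\in[b_\tau,b_\tau+E].\tag{8}$$

*Step 1: large merges are rarely used.* If $|X_\tau|\ge n/4$ and $|W_\tau|\ge m$, then (8) has probability $O(RE^2/(n\sqrt m))=O(R\varepsilon^2n^{2/3})$, by Lemma 13(i) and (ii). The probability that any such transition can be used is therefore $O(\varepsilon n^2/R^4)=O(R^{-4})$. We exclude this event.

*Step 2: checkpoints.* Put $l=\lfloor n/(12m)\rfloor$ and $t_j=t_0+3mj$ for $0\le j\le l$, where $t_0$ is one of the first $3m$ integers that are at least $n/2$. Let $\mathcal C_j$ be the set of transitions with
$$|W_\tau|<m\qquad\text{and}\qquad|X_\tau|<t_j\le|X_\tau|+|W_\tau|.$$
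These sets are disjoint. Give $\tau$ the *mass* $\mu(\tau)=1/|W_\tau|$. For a random $t_0$, the transition $\tau$ belongs to some $\mathcal C_j$ with probability at most $|W_\tau|/(3m)$. So we can fix $t_0$ with $\sum_j\mu(\mathcal C_j)\le s/(3m)$.

Descend a serving run from its final state, always to the argument with scope $X_\tau$. We meet one transition $\tau_j\in\mathcal C_j$ for each $j$.

Call a pair $(\tau,\tau')\in\mathcal C_{j-1}\times\mathcal C_j$ *nested* if $X_\tau\cup W_\tau\subseteq X_{\tau'}$. For such a pair, put
$$B_{\tau\tau'}=X_{\tau'}\setminus(X_\tau\cup W_\tau),\qquad c_{\tau\tau'}=a_{\tau'}-a_\tau-b_\tau.$$
Then $m\le|B_{\tau\tau'}|\le3m$. The pairs $(\tau_{j-1},\tau_j)$ of the run are nested. Since losses add up along the run, the numbers $\ell_j=p(S\cap B_{\tau_{j-1}\tau_j})-c_{\tau_{j-1}\tau_j}$ satisfy
$$\ell_j\ge0,\qquad\sum_{j=1}^l\ell_j\le E.\tag{9}$$

*Step 3: few continuations.* Let $N_\theta(\tau)$ be the set of $\tau'$ such that $(\tau,\tau')$ is nested and $|c_{\tau\tau'}-\theta p(B_{\tau\tau'})|\le2R\sqrt m$.

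By Hoeffding's inequality, except with probability $2s^2e^{-R^2/6}$, every nested pair satisfies $|p(S\cap B_{\tau\tau'})-\theta p(B_{\tau\tau'})|\le R\sqrt m$. In that event $\tau_j\in N_\theta(\tau_{j-1})$. Moreover, every $\tau'\in N_\theta(\tau_{j-1})$ satisfies
$$|p(S\cap X_{\tau'})-a_{\tau'}|\le4R\sqrt m.$$
By Lemma 13(ii), a fixed $\tau'$ has this last property with probability $O(R^2\sqrt m/n)$. By Markov's inequality, with probability at least $0.9$ the transitions of $\bigcup_j\mathcal C_j$ that have it have total mass at most $lD$, where
$$D=O(R^2s\sqrt m/n^2).$$

Call a sequence $\tau_0,\ldots,\tau_l$ *admissible for $\theta$* if $\tau_0\in\mathcal C_0$, $\tau_j\in N_\theta(\tau_{j-1})$ for all $j\ge1$, and $\prod_{j=1}^l\mu(N_\theta(\tau_{j-1}))\le D^l$. By the above and the AM–GM inequality, with probability at least $1/4$ some admissible sequence satisfies (8) and (9).

*Step 4: the union bound.* Fix $\theta$ and an admissible sequence. The sets $B_{\tau_{j-1}\tau_j}$ and $W_{\tau_j}$, for $1\le j\le l$, are pairwise disjoint. Under (9), rounding the $\ell_j$ down to multiples of $E/l=\Theta(\varepsilon m)$ gives one of at most $\binom{2l}l\le4^l$ patterns. By Lemma 13(i) and (iii), the sequence satisfies (8) and (9) with probability at most
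$$\big(O(R\varepsilon\sqrt m)\big)^l\prod_{j=1}^l\mu(\tau_j).$$
Summing over the admissible sequences, we have
$$\sum\prod_{j=1}^l\mu(\tau_j)\le D^l\sum\prod_{j=1}^l\frac{\mu(\tau_j)}{\mu(N_\theta(\tau_{j-1}))}\le sD^l,$$
because for each $\tau_0$ the normalized products sum to at most 1.

Hence $1/4\le s\,(O(RD\varepsilon\sqrt m))^l$. Since $l\ge\log(4s)$, this forces $RD\varepsilon\sqrt m=\Omega(1)$. That is,
$$s=\Omega\big(n^2/(\varepsilon R^3m)\big)=\Omega\big(n^{4/3}/(\varepsilon R^4)\big),$$
which contradicts the assumed bound on $s$. ∎
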